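# AN EIGENVALUE SUFFICIENCY THEOREM FOR NONSMOOTH PROGRAMMING, WITH A CONVERSE FOR DEFINABLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a condition on subgradients under which a lower semicontinuous function on a closed subset of a Banach space grows, near a given point, at least as fast as a multiple of a prescribed gauge. The gauge is any nonnegative continuous function which vanishes at the point and is locally Lipschitzian where it is positive. At feasible zeros of the gauge, the objective is assumed not to fall below its value at the point. The condition is a lower bound on certain asymptotic eigenvalues of the subdifferential, and it yields a strengthened form of Chaney's general sufficiency theorem. For finite-dimensional problems definable in an o-minimal structure, the eigenvalues are finite in number and the least of them is the exact growth modulus, whether or not the minimizer is isolated.

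## 1. Introduction.

Let $X$ be a real Banach space, let $S\subseteq X$ be closed, let $W\subseteq X$ be open, and fix $x^*\in S\cap W$. Let $f:W\to(-\infty,+\infty]$ be lower semicontinuous and finite at $x^*$. Our subject is the problem

$$\text{P:}\qquad \text{Minimize } f(x)\ \text{ subject to } x\in S\cap W.$$

By a *gauge* we mean a continuous function $\rho:W\to[0,\infty)$ which vanishes at $x^*$ and is locally Lipschitzian off its zero set $Z$. We ask for which numbers $m$ there is a $\delta>0$ such that

$$f(x)\ge f(x^*)+m\rho(x)\qquad\text{for all } x\in S \text{ with } |x-x^*|\le\delta. \tag{1}$$

The gauge $|x-x^*|^2/2$ corresponds to quadratic growth. Powers of the distance to a set of solutions correspond to nonisolated minimizers of any order.

Chaney [4, Theorem 2.5] obtained quadratic growth for locally Lipschitzian $f$ on $R^n$. His hypotheses are a first-order condition and a lower bound on the quotients $v\cdot(x-x^*)/|x-x^*|^2$, where $v$ is a generalized gradient at $x$ of an auxiliary function. Convex cones select the pairs $(x,v)$ to be examined. He treated Banach spaces in [5]. Like his, our conditions are stated through subgradients. For conditions of another kind, based on difference quotients of $f$ or on second-order tangent sets, see [19, Theorem 13.24], [20] and [15].

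Several later subgradient conditions are close to our subject. Drusvyatskiy, Mordukhovich and Nghia [12] derive quadratic growth from metric subregularity of the subdifferential and an a priori lower estimate. Chieu, Hien, Nghia and Tuan [6] derive it from proximal stationarity and positive definiteness of the subgradient graphical derivative. Drusvyatskiy and Ioffe [11] show that, at a local minimizer of a subdifferentially continuous semialgebraic function, quadratic growth is equivalent to strong subregularity. They ask for a purely subdifferential characterization which does not presuppose minimality, and they conjecture that their equivalence extends to nonisolated minimizers. Pham [18] disproves the conjecture. For continuous semialgebraic functions he also characterizes local minimality, and growth at isolated minimizers, by expanding the function along its tangency variety.

We shall examine only those subgradients which are very nearly a multiple $\lambda$ of a subgradient of $\rho$. The limiting values of $\lambda$ will be called eigenvalues. Assuming that $f\ge f(x^*)$ on $S\cap Z$, we prove two results.

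* The growth modulus, unless it is $+\infty$, is an eigenvalue (Theorem 2.5). No stationarity or regularity is assumed. This yields the sufficiency theorems just quoted from [4], [6] and [12]. In Chaney's theorem it removes the convexity of the cones and confines the second-order hypothesis to the critical direction itself.
* If $X=R^n$ and the data are definable in an o-minimal structure, then there are finitely many eigenvalues and the modulus is the least of them (Theorem 3.2). For continuous definable objectives on closed definable sets, this gives a subdifferential characterization of the growth property in the conjecture of [11].

Examples show that the error allowed in the definition of an eigenvalue cannot be made integrable, and that no subgradient condition characterizes growth for all Lipschitzian functions.

The first result comes from applying Ekeland's principle [13] to a penalized Rayleigh quotient. The use of a weight with divergent integral is modeled on Zhong [21]. The second result uses differentiation along definable curves, as in [11] and [18]. For a continuous semialgebraic function and a power of $|x-x^*|$, it is essentially contained in [18]. Tangency conditions have also been used to compute limits of analytic and rational quotients [3, 9]. Our finiteness assertion is akin to the theorems on asymptotic critical values in [14, 8, 1]. However, the analogue of the tolerance used there does not give finiteness here in every o-minimal structure (Example 3.5).

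We write $w\cdot x$ for the duality pairing, $B(x,\delta)$ for a closed ball, and $\psi_S$ for the indicator function of $S$. The symbol $\partial$ denotes either the Clarke subdifferential or, if $X$ is an Asplund space, the limiting subdifferential. In $R^n$ the norm is Euclidean, $\partial$ is always the limiting subdifferential, $N(C,x)=\partial\psi_C(x)$, and $\partial^\circ$ is the Clarke subdifferential.

## 2. The main theorem and its consequences.

**2.1 Remark.** Two known facts enter the proof.

(a) Let $\Phi$ be lower semicontinuous and bounded below on a closed set $B\subseteq X$. If $\Phi(z)<\infty$ and $\gamma>0$, then some $y\in B$ satisfies $\Phi(y)\le\Phi(z)$ and minimizes $\Phi+\gamma|\cdot-y|$ over $B$ [13].

(b) Let $g$ be lower semicontinuous and finite at $y$, and let $h_1,\dots,h_s$ be Lipschitzian near $y$. If $y$ is a local minimizer of $g+\sum h_i$, then $0\in\partial g(y)+\sum\partial h_i(y)$. For continuous convex functions, $\partial$ is the subdifferential of convex analysis. See [7, Chapter 2] and [17, Theorem 2.33].

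**2.2 Definition.** An *auxiliary function* is a lower semicontinuous $g:W\to(-\infty,+\infty]$ such that $g(x^*)=f(x^*)$, $g\le f$ on $S\cap W$, and $g\ge g(x^*)$ on $Z$. Its *modulus* is

$$q(g)=\liminf_{x\to x^*,\ x\notin Z}\frac{g(x)-g(x^*)}{\rho(x)},$$

with $q(g)=+\infty$ if $x^*$ is interior to $Z$. A *weight* is a continuous function $\eta$ on $(0,\infty)$ such that $0<\eta(t)\le1/t$ and $\int_0^1\eta(t)\,dt=\infty$.

**2.3 Definition.** Let $l\in[-\infty,+\infty)$ and let $\eta$ be a weight. A *test sequence* for $l$ and $\eta$ consists of points $x_k\in W\setminus Z$, real numbers $\lambda_k$, and vectors

$$w_k\in\partial g(x_k)+\partial(-\lambda_k\rho)(x_k)$$

such that:

(i) $x_k\to x^*$, $g(x_k)\to g(x^*)$ and $\lambda_k\to l$;

(ii) $w_k\cdot(x_k-x^*)\le-(1-\varepsilon_k)|w_k|\,|x_k-x^*|$ for some $\varepsilon_k\to0$;

(iii) if $l$ is finite, then $|w_k|=o\big(\eta(|x_k-x^*|)\rho(x_k)\big)$; if $l=-\infty$, then $|w_k|=o\big(|\lambda_k|\rho(x_k)^{1-\theta}\big)$ for every $\theta>0$.

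We call $l$ an *eigenvalue* of $g$ if it has a test sequence for every weight.

**2.4 Remarks.** The function $F=f+\psi_S$ is auxiliary exactly when $f\ge f(x^*)$ on $S\cap Z$. Near $x^*$ this is necessary for (1), and it is automatic when $Z=\{x^*\}$.

Suppose that $g(x)=x\cdot Hx/2$ for a symmetric matrix $H$, with $x^*=0$ and $\rho=|x|^2/2$. Then the eigenvalues of $g$ are those of $H$.

To exclude a value $l$ it is enough to use one weight, such as $1/t$, and one may disregard (ii).

**2.5 Theorem.** *Let $X,S,W,x^*$ and $f$ be as in §1, let $\rho$ be a gauge, and let $g$ be an auxiliary function. If $q(g)<+\infty$, then $q(g)$ is an eigenvalue of $g$.*

*Consequently, if every eigenvalue of $g$ exceeds the real number $m^*$, then* (1) *holds for some $m>m^*$ and some $\delta>0$.*

PROOF. Granting the first assertion, the hypothesis of the second gives $q(g)>m^*$. Any $m\in(m^*,q(g))$ will then serve.

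For the first assertion, take $x^*=0$ and $g(0)=0$, and write $q=q(g)$. Fix a weight $\eta$ and $\varepsilon\in(0,1/4)$. Choose $r\in(0,\varepsilon)$ so that $B=B(0,r)\subseteq W$ and so that $\rho\le\varepsilon$ and $g\ge-\varepsilon$ on $B$. We shall find $y\in B\setminus Z$, $\lambda\in R$ and $\mu>0$ such that $y$ is a local minimizer of

$$x\mapsto g(x)-\lambda\rho(x)+\mu|x|+2\varepsilon\mu|x-y|. \tag{2}$$

*Case 1: $q$ is finite.* Decrease $r$ so that $g\ge(q-\varepsilon)\rho$ on $B\setminus Z$. Since $\eta$ is not integrable at $0$, we can choose $M>0$ so large that

$$\Theta(t)=\int_0^t\min\{\varepsilon\eta(s),M\}\,ds$$

satisfies $\Theta(r)\ge4\varepsilon$. Choose $z\in B\setminus Z$ with $g(z)<(q+\varepsilon)\rho(z)$ and $\Theta(|z|)<\varepsilon$. Put $c=\varepsilon\rho(z)$ and

$$\Phi(x)=\frac{g(x)+c}{\rho(x)}+\Theta(|x|)\quad\text{on } B\setminus Z,\qquad \Phi=+\infty\quad\text{on } B\cap Z.$$

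Off $Z$ we have $\Phi(x)\ge q-\varepsilon+c/\rho(x)+\Theta(|x|)$. Hence $\Phi$ is bounded below and lower semicontinuous on all of $B$. Also $\Phi(z)<q+3\varepsilon$. Thus $\Phi(x)\le\Phi(z)$ implies $|x|<r$ and $\rho(x)>\rho(z)/4$. By continuity of $\rho$, it implies $|x|\ge r_0$ for some fixed $r_0>0$.

Apply 2.1(a) with $\gamma=\varepsilon\min_{[r_0,r]}\Theta'>0$ to obtain $y$, and set

$$\lambda=\frac{g(y)+c}{\rho(y)},\qquad \mu=\rho(y)\Theta'(|y|).$$

Multiplying Ekeland's inequality by $\rho(x)$ gives, for $x$ near $y$,

$$g(x)+c-\lambda\rho(x)+\rho(x)\big[\Theta(|x|)-\Theta(|y|)+\gamma|x-y|\big]\ge0,$$

with equality at $y$. The last summand is at most $\mu(|x|-|y|)+\varepsilon\mu|x-y|+o(|x-y|)$. Therefore $y$ is a local minimizer of (2). Moreover,

$$q-\varepsilon\le g(y)/\rho(y)<\lambda<q+3\varepsilon,\qquad \mu\le\varepsilon\eta(|y|)\rho(y). \tag{3}$$

*Case 2: $q=-\infty$.* Put $G=g+\rho/\varepsilon$ and $\sigma(x)=\rho(x)^\varepsilon+\varepsilon^2|x|$. There is a point $z\in B$ with $G(z)<0$ and $\sigma(z)<\varepsilon^2r$. Choose $M>0$ so large that $\Phi=Ge^{-M\sigma}$ satisfies

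$$\Phi(z)<-\varepsilon e^{-M\varepsilon^2r}.$$

The function $\Phi$ is lower semicontinuous and bounded below on $B$. It is nonnegative on $Z$, and it is at least $-\varepsilon e^{-M\varepsilon^2r}$ where $|x|=r$. So 2.1(a), with $\gamma=\varepsilon^3M|\Phi(z)|$, gives a point $y\notin Z$ with $|y|<r$ and $b=-G(y)>0$. Set

$$\lambda=-1/\varepsilon-bM\varepsilon\rho(y)^{\varepsilon-1},\qquad \mu=bM\varepsilon^2.$$

Multiplying Ekeland's inequality by $e^{M\sigma(x)}$ gives

$$G(x)+be^{M(\sigma(x)-\sigma(y))}+\gamma e^{M\sigma(x)}|x-y|\ge0,$$

with equality at $y$. Here $\gamma e^{M\sigma(y)}=\gamma b/|\Phi(y)|\le\varepsilon\mu$. Since $\rho$ is Lipschitzian near $y$, the middle term equals

$$b+bM\varepsilon\rho(y)^{\varepsilon-1}\big(\rho(x)-\rho(y)\big)+\mu(|x|-|y|)+o(|x-y|).$$

Again $y$ is a local minimizer of (2), and now

$$-\varepsilon\le g(y)<0,\qquad\lambda\le-1/\varepsilon,\qquad\mu\le\varepsilon|\lambda|\rho(y)^{1-\varepsilon}. \tag{4}$$

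In either case, 2.1(b) applied to (2) yields $w\in\partial g(y)+\partial(-\lambda\rho)(y)$ of the form $w=-\mu(j+2\varepsilon e)$, where $|j|=1$, $j\cdot y=|y|$ and $|e|\le1$. Hence

$$|w|\le(1+2\varepsilon)\mu,\qquad w\cdot y\le-(1-2\varepsilon)\mu|y|\le-(1-4\varepsilon)|w||y|.$$

Let $\varepsilon$ run through a sequence tending to $0$. By (3) or (4), the triples $(y,\lambda,w)$ form a test sequence for $q$ and $\eta$. ∎

**2.6 Remarks.** We first recover two later theorems.

Let $X=R^n$ and $\rho=|x-x^*|^2/2$. A finite eigenvalue $l$ gives subgradients $v_k=l(x_k-x^*)+o(|x_k-x^*|)$ of $g$ at $x_k$. So there is a unit vector $d$ such that $ld$ belongs to the graphical derivative $D(\partial g)(x^*|0)(d)$. Proximal stationarity says that $q(g)>-\infty$. At such a point, quadratic growth therefore follows if this inclusion has no solution with $l\le0$. Theorems 3.2 and 3.3 of [6] require $z\cdot d>0$ for all unit vectors $d$ and all $z\in D(\partial g)(x^*|0)(d)$.

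Next let $x^*\in A=(\partial g)^{-1}(0)$ and $\rho=\operatorname{dist}(\cdot,A)^2/2$. Suppose that $\operatorname{dist}(x,A)\le\kappa|v|$ for $x$ near $x^*$ and $v\in\partial g(x)$. A finite eigenvalue $l$ gives subgradients with $|v_k|\le(|l|+o(1))\operatorname{dist}(x_k,A)$, so $|l|\ge1/\kappa$. If also $g\ge g(x^*)-r\rho$ near $x^*$ with $r<1/\kappa$, it follows that $q(g)\ge1/\kappa$. This is the sufficiency part of [12, Theorem 3.1].

For Chaney's theorem we need his notation, in $R^n$. A sequence converges to $x^*$ *in direction* $d$ if $x_k\to x^*$ and $(x_k-x^*)/|x_k-x^*|\to d$. The set $\partial_dg(x^*)$ consists of the limits of vectors $v_k\in\partial g(x_k)$ along such sequences, and $\partial^\circ_d$ is defined likewise. The cone $L(f,x^*)$ is generated by the unit vectors $d$ such that $v\cdot d\le0$ for some $v\in\partial_d^\circ f(x^*)$. Finally, $K(S,x^*)$ is the contingent cone.

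**2.7 Corollary.** *Let $X=R^n$, let $f$ be locally Lipschitzian, and let $m^*\in R$. Suppose that for each unit vector $d^*\in K(S,x^*)\cap L(f,x^*)$ there are a closed cone $C$ containing $d^*$, not necessarily convex, and a locally Lipschitzian $g$ on $W$ with $g(x^*)=f(x^*)$ and $g\le f$ on $S\cap W$, such that:*

(a) *$v\cdot d\ge0$ for all unit vectors $d\in C$ and all $v\in\partial_dg(x^*)$;*

(b) *$\limsup v_k\cdot(x_k-x^*)/|x_k-x^*|^2>m^*$ whenever $x_k\to x^*$ in direction $d^*$ and $v_k\in\partial g(x_k)$ converges to a point of $-N(C,d^*)$.*

*Then* (1) *holds with $\rho=|x-x^*|^2/2$ for some $m>m^*$ and $\delta>0$.*

PROOF. Take $x^*=0$ and $f(0)=0$. If the conclusion fails, there are nonzero $z_k\in S$, converging to $0$ in some direction $d^*$, with $f(z_k)<(m^*+1/k)\rho(z_k)$. Lebourg's mean value theorem [7, Theorem 2.3.7] shows that $d^*\in L(f,0)$. Take the corresponding $C$ and $g$.

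Following an idea of [4], we move the cone slightly. Let $O_j$ be the compact set of orthogonal matrices $Q$ with $\|Q-I\|\le1/j$, and put

$$\pi(y)=|y|-d^*\cdot y+\psi_C(y),\qquad \pi_j(x)=\min_{Q\in O_j}\pi(Qx).$$

The function $\pi_j$ is lower semicontinuous. For large $k$ some $Q\in O_j$ carries $z_k/|z_k|$ to $d^*$, and so $\pi_j(z_k)=0$. Thus $q(g+\pi_j)\le m^*$. By Theorem 2.5, applied to the unconstrained objective $g+\pi_j$, this function has an eigenvalue not exceeding $m^*$.

If $Q$ attains the minimum at $x\ne0$, then a Fréchet subgradient of $\pi_j$ at $x$ is also one of $\pi\circ Q$. By compactness of $O_j$, every member of $\partial\pi_j(x)$ therefore has the form $x/|x|+Q^T(u-d^*)$, with $Q\in O_j$, $Qx\in C$ and $u\in N(C,Qx)$. Since $C$ is a cone, $u\cdot Qx=0$.

For each $j$, select a sufficiently late term of a test sequence, using $\theta=1/2$ in (iii) if the eigenvalue is $-\infty$. We obtain $0<|x_j|\le1/j$, $\lambda_j\le m^*+1/j$ and $|w_j|\le(1+|\lambda_j|)|x_j|/j$. By the sum rule,

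$$\lambda_jx_j+w_j=v_j+d_j+Q_j^T(u_j-d^*), \tag{5}$$

where $d_j=x_j/|x_j|$, $v_j\in\partial g(x_j)$, $Q_j\in O_j$ and $u_j\in N(C,Q_jd_j)$. The inner product with $d_j$ gives

$$v_j\cdot d_j+(1-d^*\cdot Q_jd_j)\le\Big(\lambda_j+\frac{1+|\lambda_j|}{j}\Big)|x_j|\le(m^*+o(1))|x_j|. \tag{6}$$

Pass to a subsequence along which $d_j\to d\in C$ and $v_j\to v\in\partial_dg(0)$. Then $v\cdot d+1-d^*\cdot d\le0$, and (a) forces $d=d^*$ and $v\cdot d=0$. So the left side of (6) tends to $0$. When $\lambda_j<0$ and $j\ge2$, the middle term is at most $(1-|\lambda_j|/2)|x_j|$. As $\lambda_j$ is bounded above, it follows that $\lambda_jx_j\to0$.

Now (5) gives $u_j\to-v$, whence $v\in-N(C,d^*)$. But (6) also gives $\limsup v_j\cdot x_j/|x_j|^2\le m^*$, contrary to (b). ∎

**2.8 Remark.** We have $\partial g\subseteq\partial^\circ g$, and $N(C,d^*)\subseteq N(C,0)$ when $C$ is a convex cone. Hence the hypotheses of [4, Theorem 2.5] imply those of Corollary 2.7.

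**2.9 Example.** The gain is strict even for quadratic growth. Let $S=R^2$, $x^*=0$ and $\rho=|x|^2/2$. In polar coordinates $(r,\vartheta)$, put

$$f=g=\tfrac12r^2(2+\sin\varphi),\qquad\varphi=\vartheta+6\log r,\qquad f(0)=0.$$

The radial and angular components of $\nabla f$ are $r(2+\sin\varphi+3\cos\varphi)$ and $(r/2)\cos\varphi$. Condition (iii) excludes $-\infty$ and forces $\cos\varphi\to0$. The eigenvalues are therefore $1$ and $3$, and Theorem 2.5 gives the exact modulus $1$.

On the spiral $\varphi\equiv\pi \pmod{2\pi}$ we have $\nabla f(x)\cdot x=-|x|^2$, and this spiral meets every ray arbitrarily near $0$. So the condition of [6] fails. Chaney's condition, with $g=f$, fails for every choice of cones.

**2.10 Example.** The divergence of $\int\eta$ is needed. Let $\eta$ be continuous, with $0<\eta(t)\le1/t$, and suppose that $\Theta(t)=\int_0^t\eta$ is finite. In $R^2$ take $x^*=0$ and

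$$S=\{x:|x_2|\le x_1\},\qquad\rho=x_2^2,\qquad f=-\Theta(|x|)x_2^2,\qquad g=f+\psi_S.$$

At $x\in S\setminus Z$, with $r=|x|$, the vectors of Definition 2.3 are

$$w=-\eta(r)\rho(x)\,x/r-2(\Theta(r)+\lambda)(0,x_2)+u,\qquad u\in N(S,x).$$

Here $u_1\le0$ and $u\cdot x=0$. Thus $w_1\le-\eta(r)\rho(x)/\sqrt2$, which violates (iii) for finite $l$. Also $w\cdot x=-\rho(x)\big(r\eta(r)+2\Theta(r)+2\lambda\big)$, which violates (ii) for $l=-\infty$. So this $\eta$ admits no test sequence at all, although $0$ is not a local minimizer. Taking $\eta=1$ near $0$ shows that one cannot demand $w_k=0$, even for semialgebraic data.

**2.11 Example.** A standard construction shows that a converse requires some restriction on $f$. Let $E\subseteq[0,\infty)$ be measurable, with density one at $0$, and suppose that both $E$ and its complement meet every subinterval in positive measure. Put

$$f(x)=\int_0^{|x|}(2\chi_E(t)-1)\,dt.$$

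For $|c|<1$, the functions $\pm f(x)-cx$ are monotone on no interval, so their local minimizers are dense. Hence $\partial f=\partial(-f)=[-1,1]$ everywhere. Yet $f(x)/|x|\to1$ as $x\to0$. Thus the subdifferential does not distinguish this sharp minimum from a sharp maximum.

## 3. Definable problems.

**3.1 Remarks.** From now on $X=R^n$, and "definable" refers to a fixed o-minimal structure on the real field. Semialgebraic sets form one such structure. We use the following facts.

(a) Definable choice and $C^1$ cell decomposition are available. A definable function on $(0,t_0)$ is $C^1$ and monotone near $0$, and so has a limit in $[-\infty,+\infty]$. See [10, §4].

(b) In a definable family of subsets of $R$, the number of components is bounded. For a definable family of functions of one variable, each domain splits into a bounded number of points and intervals, on each of which the function is $C^1$ and monotone [10, §4].

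(c) Let $h$ be definable and lower semicontinuous, and let $x(\cdot)$ be a definable curve along which $h$ is finite. For all but finitely many $t$, we have $(h\circ x)'(t)=v\cdot x'(t)$ for every $v\in\partial^\circ h(x(t))$. Also, $h$ has only finitely many Clarke critical values. These facts follow from the projection formula of [1].

Let $g$ be definable. Call a definable multifunction $D$ on $(\operatorname{dom}g)\setminus Z$ *admissible* if $D(x)\supseteq\partial g(x)$ there, and if the chain rule in (c) holds for $g$, with $D$ in place of $\partial^\circ g$, along definable curves in that set. This is a variant of the conservative fields of [2]. Both $\partial g$ and $\partial^\circ g$ are admissible. Test sequences and eigenvalues of $D$ are defined by putting $D$ for $\partial g$ in 2.3.

**3.2 Theorem.** *Let the gauge $\rho$ and the auxiliary function $g$ be definable, and let $D$ be admissible.*

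(a) *The multifunction $D$ has finitely many eigenvalues, and $q(g)$ is the least of them. If there are none, then $q(g)=+\infty$.*

(b) *If the structure is polynomially bounded, then every $l$ which has a test sequence for the weight $1/t$ is an eigenvalue.*

PROOF. Take $x^*=0$ and $g(0)=0$. Let $T$ be the definable set of triples $(x,\lambda,w)$ with $x\in(\operatorname{dom}g)\setminus Z$ and $w\in D(x)+\partial(-\lambda\rho)(x)$. Since $\partial(-\lambda\rho)\subseteq-\lambda\partial^\circ\rho$, every definable curve in $T$ satisfies

$$(g\circ x)'=\lambda\,(\rho\circ x)'+w\cdot x' \tag{7}$$

with finitely many exceptions.

By an *arc* we mean a definable curve in $T$, defined for small $t>0$, with $|x(t)|=t$ and $g(x(t))\to0$. Along an arc, $\rho\circ x$ is positive and tends to $0$, so $(\rho\circ x)'>0$ for small $t$. By 3.1(a) and l'Hôpital's rule, $x'(t)$ and $x(t)/t$ converge to the same unit vector.

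*Step 1. If $l$ has a test sequence for some weight, then $q(g)\le l$.*

Let $m>l$. For every $s>0$ there is a triple in $T$ with

$$|x|<s,\qquad|g(x)|<s,\qquad\lambda\le m,\qquad w\cdot x\le-|w||x|/2.$$

Choose it definably in $s$. For small $s$ the function $|x(s)|$ is continuous and strictly increasing, so a change of parameter produces an arc. On this arc $w\cdot x'\le0$ for small $t$. By (7), $g-m\rho$ is nonincreasing along the arc. It tends to $0$ as $t\to0$, so it is nonpositive, and $q(g)\le m$.

Every eigenvalue of $g$ is an eigenvalue of $D$. So Step 1 and Theorem 2.5 prove all of (a) except finiteness.

Call a real number $l$ *summable* if there is an arc along which $\lambda\to l$ and $|w|/\rho(x)$ is integrable near $t=0$.

*Step 2. Each finite eigenvalue $l$ lies in the closure of the set of summable numbers.*

We first control the values of $g$. Put $M=|l|+1$, let $\bar\rho(t)$ be the maximum of $\rho$ on the sphere $|x|=t$, and let

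$$V(t)=\{g(x):(x,\lambda,w)\in T,\ |x|=t,\ |\lambda|\le M,\ |w|\le\rho(x)/t\}.$$

For $a\in V(t)$ choose such a triple with $g(x)=a$, definably in $(t,a)$. Applying (7) in the variable $a$ gives

$$1\le M|(\rho\circ x)'|+\bar\rho(t)|x'|/t.$$

Integrate over $V(t)$, and apply 3.1(b) to $\rho\circ x$ and to the coordinates of $x$. The measure of $V(t)$ is then at most $\nu_0(M+2n)\bar\rho(t)$, with $\nu_0$ independent of $t$. So it tends to $0$.

For small $t$, the set $V(t)$ has a fixed number of components, whose endpoints are definable functions of $t$. Each component thus shrinks to a point of $[-\infty,+\infty]$. Let $\delta\in(0,1)$ be smaller than the absolute values of all nonzero limits so obtained. Then every selection $a(t)\in V(t)\cap[-\delta,\delta]$ tends to $0$.

Now consider the definable function

$$e(t)=\inf\{|w|/\rho(x):(x,\lambda,w)\in T,\ |x|=t,\ |\lambda-l|\le\delta,\ |g(x)|\le\delta\}.$$

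A test sequence for the weight $1/t$ shows that $\liminf te(t)=0$. By 3.1(a), $e$ is finite and continuous near $0$, and $te(t)\to0$. If $e$ were not integrable near $0$, it would be positive there and would agree near $0$ with a weight. A test sequence for that weight would give $e(|x_k|)=o(e(|x_k|))$, which is impossible. So $e$ is integrable.

From the set defining $e(t)$, choose definably a triple with $|w|/\rho(x)\le e(t)+1$. For small $t$ we have $g(x(t))\in V(t)\cap[-\delta,\delta]$, so this is an arc. The limit of $\lambda(t)$ is summable and lies within $\delta$ of $l$. Since $\delta$ may be arbitrarily small, Step 2 follows.

*Step 3. There are finitely many summable numbers.*

Let $\nu$ bound the number of components of the sets

$$\Lambda(t,a,b)=\{\lambda:\text{ some }(x,\lambda,w)\in T\text{ has }|x|=t,\ |w|\le a\rho(x),\ |g(x)|\le b\}.$$

Suppose that $l_0<\dots<l_\nu$ are summable, and choose an arc for each. Let $e(t)$ now be the largest value of $|w|/\rho(x)$ on these arcs at the parameter $t$, and let $\beta(t)$ be the largest value of $|g(x)|$. Then $\beta(t)\to0$ and $E(t)=\int_0^te\to0$. Also $te(t)\to0$, because this function has a limit and $e$ is integrable.

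For small $t$, two consecutive arcs have their values of $\lambda$ in the same component of $\Lambda(t,e(t),\beta(t))$. By o-minimality, one pair does so for all small $t$. Hence a fixed open interval $I$ lies in $\Lambda(t,e(t),\beta(t))$ for all small $t$. Definable choice gives triples $(x(\lambda,t),\lambda,w(\lambda,t))\in T$, for $\lambda\in I$ and small $t$, with

$$|x|=t,\qquad|w|\le e(t)\rho(x),\qquad|g(x)|\le\beta(t).$$

Write $G(\lambda,t)=g(x(\lambda,t))$ and $H(\lambda,t)=\rho(x(\lambda,t))$. For each fixed $\lambda$ we have an arc, so $\partial H/\partial t>0$ and $|\partial x/\partial t|\le2$ for small $t$. Cell decomposition gives an open cell of the form $\{\lambda\in I',\ 0<t<\xi(\lambda)\}$ on which $x,G,H$ are $C^1$ and these two inequalities hold. This cell contains a rectangle $J\times(0,t_1)$, where $J=[\lambda_1,\lambda_2]$ and $\lambda_1<\lambda_2$. Integrating (7) in $t$, and using the monotonicity of $H$, we find that

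$$|G(\lambda,t)-\lambda H(\lambda,t)|\le2E(t)H(\lambda,t)\qquad\text{on }J\times(0,t_1). \tag{8}$$

We now cross the rectangle along a level curve of $H$. Fix $\tau\in(0,t_1)$ and $0<s<\min_JH(\cdot,\tau)$. The equation $H(\lambda,t)=s$ has a unique solution $t_s(\lambda)\in(0,\tau)$, which is $C^1$ in $\lambda$. Put

$$y(\lambda)=x(\lambda,t_s(\lambda)),\qquad u(\lambda)=y(\lambda)/t_s(\lambda).$$

These functions form a definable family in $s$. So $J$ splits into at most $\nu_1$ intervals on which $t_s$ and all coordinates of the unit vector $u$ are monotone, with $\nu_1$ independent of $s$ and $\tau$. Since $\rho\circ y=s$, equation (7) gives $(g\circ y)'=w\cdot y'$. Therefore

$$\frac{|g(y(\lambda_2))-g(y(\lambda_1))|}{s}\le\int_Je(t_s)\big(|t_s'|+t_s|u'|\big)\,d\lambda\le\nu_1E(\tau)+2n\nu_1\sup_{0<t\le\tau}te(t).$$

By (8), the left side is at least $\lambda_2-\lambda_1-4E(\tau)$. Letting $\tau\to0$ gives a contradiction. Steps 2 and 3 complete the proof of (a).

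*Step 4. Proof of* (b).

Test sequences for $-\infty$ do not involve the weight, so let $l$ be finite. As in Step 1, a test sequence for $1/t$ yields an arc along which $\lambda\to l$, condition (ii) holds with $\varepsilon(t)\to0$, and $t|w|/\rho(x)\to0$. In a polynomially bounded structure, a definable function tending to $0$ is $O(t^a)$ for some $a>0$. Hence $|w|/\rho(x)$ is integrable along the arc. For any weight $\eta$ it follows that

$$\liminf_{t\to0}\frac{|w(t)|}{\eta(t)\rho(x(t))}=0,$$

and so the arc contains a test sequence for $\eta$. ∎

**3.3 Corollary.** *Let $f,S,W$ be definable, and put $F=f+\psi_S$.*

(a) *Let $\rho$ be a definable gauge such that $f\ge f(x^*)$ on $S\cap Z$, and let $m^*\in R$. Then* (1) *holds for some $m>m^*$ and $\delta>0$ if and only if each of the finitely many eigenvalues of $F$ exceeds $m^*$.*

(b) *Suppose that $f$ is real-valued and continuous and that $x^*\in A=(\partial F)^{-1}(0)$. Let $\rho=\operatorname{dist}(\cdot,A)^2/2$. Then* (1) *holds for some $m>0$ and $\delta>0$ if and only if all eigenvalues of $F$ are positive.*

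PROOF. Part (a) is Theorem 3.2 with $g=F$ and $D=\partial F$. In (b), continuity of $f$ makes $A$ closed in $W$. By 3.1(c), $f$ takes finitely many values on $A$, and so it is constant on $A$ near $x^*$. After shrinking $W$, we may apply (a). ∎

In (b) the requirement $F(x_k)\to F(x^*)$ is automatic, so the criterion depends on the multifunction $\partial F$ alone. The growth property in (b) is the one considered in [11, Remark 3.4].

**3.4 Example.** Let $S=R^2$, $x^*=0$, $\rho=x_2^2/2$, and

$$f=\rho\,h(s),\qquad s=\frac{x_2^2}{x_2^2+x_1^4},\qquad h(s)=1+54(1-s)^2,\qquad f(0)=0.$$

This function is semialgebraic and $C^1$, and its critical points form the $x_1$-axis. We have

$$x_1\frac{\partial f}{\partial x_1}=-4\rho\,s(1-s)h'(s),\qquad\frac{\partial f}{\partial x_2}=x_2\big(h(s)+s(1-s)h'(s)\big).$$

The second formula and (iii) exclude $-\infty$. For finite $l$, the relation $|x||w|=o(\rho)$ forces $s(1-s)h'(s)\to0$ and $\lambda-h(s)\to0$. So the eigenvalues lie in $\{1,55\}$, and we obtain the exact modulus $1$.

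On the other hand, $\partial f/\partial x_2=-x_2$ where $s=2/3$. So the direct analogue of Chaney's quotient, formed with the nearest minimizer in place of $x^*$, is negative there. Also $\partial f/\partial x_2$ vanishes on some parabola $x_2=cx_1^2$ with $c>0$, and on it $|\nabla f|=o(|x_2|)$. Thus metric subregularity fails as well.

**3.5 Example.** In general one weight does not suffice for finiteness. Let $x^*=0$, $\rho=x_2^2$, and

$$S=\{0\}\cup\{x:0<x_1\le1/2,\ x_1^3\le x_2\le x_1^2\}.$$

Put $f(0)=0$ and $f=+\infty$ off $S$. Elsewhere put $f=(4-\sigma)x_2^2$, where $\sigma=\log x_2/\log x_1$. On the curve $x_2=x_1^\sigma$, with $2<\sigma<3$ fixed, take $\lambda=4-\sigma-1/(2\log x_1)$. Then

$$\nabla f-\lambda\nabla\rho=\Big(\frac{\sigma\rho}{x_1\log x_1},\,0\Big).$$

Thus every $l\in(1,2)$ has a test sequence for the weight $1/t$, although only finitely many of these numbers are eigenvalues. An o-minimal structure which is not polynomially bounded defines the exponential function [16]. So Theorem 3.2(b) fails in every such structure.

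## 4. Problems with finitely many constraints.

**4.1 Remarks.** Let $f$ be locally Lipschitzian on $W$, and let

$$S=\{x\in S_0:h_i(x)\le0\ \ (1\le i\le s),\quad h_i(x)=0\ \ (s<i\le p)\},$$

where $S_0$ is closed and the $h_i$ are locally Lipschitzian on $R^n$. Call $a\in R^p$ a *multiplier at* $x\in S$ if $a_i\ge0$ and $a_ih_i(x)=0$ for $i\le s$. Let $D(x)$ be the union, over all multipliers at $x$, of the sets

$$\partial f(x)+\sum_i\partial(a_ih_i)(x)+N(S_0,x).$$

Eigenvalues of $D$ are defined as before, with $g=F$. Call $x$ *qualified* if $a=0$ is the only multiplier at $x$ with $0\in\sum_i\partial(a_ih_i)(x)+N(S_0,x)$.

Theorem 3.2 of [4] assumes semismoothness, regularity, a constraint qualification and a Lagrange multiplier, all at $x^*$. The next theorem assumes instead a qualification at the feasible points outside $Z$.

**4.2 Theorem.** *In the setting of* 4.1, *let $\rho$ be a gauge such that $f\ge f(x^*)$ on $S\cap Z$, and suppose that every point of $(S\cap W)\setminus Z$ is qualified. If every eigenvalue of $D$ exceeds the real number $m^*$, then* (1) *holds for some $m>m^*$ and $\delta>0$. If all the data are definable, then the converse holds too, and $D$ has finitely many eigenvalues.*

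PROOF. At a qualified point, the sum rule and the normal cone rule [19, Exercise 10.10 and Corollary 10.50] give $\partial F(x)\subseteq D(x)$. So the first assertion follows from Theorem 2.5.

For the rest, it suffices by Theorem 3.2 to verify the chain rule for $D$. Let $x(\cdot)$ be a definable curve in $(S\cap W)\setminus Z$. Apply 3.1(c) to $f$, to each $h_i$ and to $\psi_{S_0}$. For all but finitely many $t$, a vector $v\in D(x(t))$ with multiplier $a$ satisfies

$$v\cdot x'(t)=(f\circ x)'(t)+\sum_ia_i(h_i\circ x)'(t).$$

If $a_i\ne0$, then $h_i\circ x$ attains its maximum value $0$ at $t$. Hence the sum vanishes, and $D$ is admissible. ∎

**4.3 Example.** Chaney [4, Example 2.11] showed that his test cannot be confined to feasible points. Ours is so confined, because the multipliers account for the curvature of $S$. Near $x^*=0$, his example is the case $c=3$ of

$$f=cx_1^2+(2x_2+1)^2,\qquad h_1=x_1^4-x_1^2-x_2\le0.$$

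With $\rho=|x|^2/2$, the vectors to be tested are

$$w=\big(2cx_1+a(4x_1^3-2x_1)-\lambda x_1,\ \ 8x_2+4-a-\lambda x_2\big).$$

For $\lambda<0$, feasibility and complementarity give $w\cdot(x_1,2x_2)\ge(|\lambda|-2|c|-8)|x|^2$. By (iii), this excludes $-\infty$. For finite $l$ we have $w=o(|x|)$. So $a\to4$, the constraint is active, and $l=2c-8$.

The modulus is finite, as one sees along the boundary of $S$. It therefore equals $2c-8$. Thus the origin is not a local minimizer when $c<4$, and quadratic growth holds exactly when $c>4$.
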